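# Shuffling Once in Variational Inequalities: A Tight Logarithmic Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shuffling methods for variational inequalities either permute the $n$ data points before every epoch or reuse one permutation. For Extragradient with a proximal step at every iteration, the known guarantee is the same for both options, and its noise term carries a factor $n^2$. We determine the cost of not reshuffling. On strongly monotone problems, the worst-case mean squared error of Shuffle Once after a large number $T$ of iterations is $\Theta(\sigma_*^2\log n/(\mu^2T))$. For reshuffling and independent sampling it is $\Theta(\sigma_*^2/(\mu^2T))$. The upper bound rests on a martingale inequality for random cyclic orders. The lower bound uses one constrained problem of condition number one, on which every fixed permutation loses the logarithm under every admissible stepsize schedule. Both bounds also hold for proximal SGD.

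## 1 Introduction

Variational inequalities (VIs) give a common description of constrained optimization and equilibrium problems. We study the problem

$$\text{find } z^*\in\mathbb R^d \text{ such that }\ \langle F(z^*),z-z^*\rangle+g(z)-g(z^*)\ge 0\quad\text{for all } z\in\mathbb R^d, \tag{1}$$

where $g$ is proper, closed and convex, and $F=\frac1n\sum_{i=1}^nF_i$ is an average of $n\ge2$ monotone operators. Two special cases will supply our lower bounds.

**Example 1 (Constrained mean).** Let $F_i(z)=\mu z-\xi_i$, and let $g$ be the indicator of a closed convex set $C$. Then $z^*$ is the projection onto $C$ of the mean of the points $\xi_i/\mu$.

**Example 2 (Regularized bilinear game).** The problem $\min_x\max_y\,[\frac\mu2x^2+\beta xy-\frac\mu2y^2]$ has the form (1) with $g=0$. In the complex variable $z=x+\mathrm iy$, its operator is $F(z)=(\mu-\mathrm i\beta)z$.

A standard method for (1) is Extragradient [Korpelevich, 1976]. Its stochastic versions use one operator $F_{i_t}$ per iteration. The indices can be drawn independently, read from a fresh random permutation in every epoch (Random Reshuffling, RR), or read repeatedly from one random permutation (Shuffle Once, SO). SO is the cheapest option, because the data are rearranged only once.

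Medyakov et al. [2025] analyze RR and SO Extragradient with the proximal operator applied at every iteration, which keeps all iterates feasible. They obtain one estimate for both heuristics and remark that their analysis does not tell them apart. This suggests a question:

> *When every iteration includes a proximal step, what does it cost not to reshuffle?*

We show that the cost is a factor of order exactly $\log n$.

**Related Works.** Let $S$ be the number of epochs and $T=nS$. We write $\gamma$ for the stepsize, $\mu$ for the strong monotonicity constant and $\sigma_*^2$ for the variance at the solution.

With independent sampling, the noise term of Extragradient is $O(\gamma\sigma_*^2/\mu)$ [Mishchenko et al., 2020b]. For RR and SO, Medyakov et al. [2025] obtain $256\gamma n^2\sigma_*^2/\mu$. This is also the estimate recorded for these methods in the recent survey of Emmanouilidis [2027].

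Without a regularizer, shuffling accelerates convergence. In smooth strongly convex minimization, RR and SO both have worst-case rate $\widetilde\Theta(1/(nS^2))$ [Mishchenko et al., 2020a; Safran and Shamir, 2020; Rajput et al., 2020]. On quadratics RR is faster than SO, but both eventually beat independent sampling. Upper bounds of order $1/(nS^2)$ also hold for unconstrained VIs [Das et al., 2022; Emmanouilidis et al., 2024]. Liu [2026] shows that RR is never slower than the SGD rate in smooth convex minimization. The unconstrained lower bound that covers all permutations has order $1/T^2$ [Cha et al., 2023].

For composite minimization, one proximal step per epoch gives $1/S^2$ rates, but the gradients may then be evaluated outside $\operatorname{dom}g$ [Mishchenko et al., 2022; Li, 2026]. Methods with a proximal step at every iteration have mostly been analyzed for nonsmooth Lipschitz losses. There, under strong convexity, any cyclic order gives $O(1/S)$ [Nedić and Bertsekas, 2001]. Liu and Zhou [2025] obtain $\widetilde O(\sqrt n/T)$ for RR and $\widetilde O(1/\sqrt T+1/n)$ for SO. We know of no earlier result that brings SO within a logarithm of independent sampling for these methods, or that shows such a logarithm to be necessary.

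**Table 1.** Complexity of Extragradient for (1) as $\varepsilon\to0$, in units of $\sigma_*^2/(\mu^2\varepsilon)$.

| Reference | Sampling | Upper bound | Lower bound |
|---|---|---|---|
| Mishchenko et al. [2020b]$^{(1)}$ | Independent | $\widetilde O(1)$ | – |
| Medyakov et al. [2025] | RR / SO | $\widetilde O(n^2)$ | – |
| Baseline (Proposition 1, Remark 2) | RR / Independent | $O(1)$ | $\Omega(1)$ |
| **Theorems 1 and 2** | **SO** | $O(\log n)$ | $\Omega(\log n)$ |

$^{(1)}$ Stated there with the strong convexity placed in $g$.

**Contributions.**

- *Upper bound.* For small stepsizes we replace the factor $n^2$ by $\log n$. Our estimate needs no restriction $\gamma\lesssim1/(\mu n)$.
- *Matching lower bound.* The logarithm is unavoidable even if the fixed permutation, the stepsizes and the averaging weights are chosen with full knowledge of the problem.
- *Approach to proof.* We cut the cyclic order at random places and glue it back one link at a time. The logarithm arises as a harmonic sum over the gluing steps.
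- *Large stepsizes.* On games, a fixed order can resonate with the dynamics. The loss against RR then grows with the condition number.

## 2 Setup

**Assumptions.** We use the assumptions of Medyakov et al. [2025], with the third weakened to a bound on the centered variance. We write $\kappa=L/\mu$.

**Assumption 1.** Every $F_i:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz.

**Assumption 2.** Every $F_i$ satisfies $\langle F_i(z)-F_i(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ for all $z,z'$, where $\mu>0$.

**Assumption 3.** At the solution, $\frac1n\sum_i\|F_i(z^*)-F(z^*)\|^2\le\sigma_*^2$.

**Proximal Algorithm.** Let $\operatorname{prox}_{\gamma g}(v)=\arg\min_z\{\gamma g(z)+\frac12\|z-v\|^2\}$. The analysis also uses the implicit step $J_i$, defined by

$$J_i(y)=\operatorname{prox}_{\gamma g}\big(y-\gamma F_i(J_i(y))\big).$$

For $\gamma L<1$ this equation has a unique solution by the contraction principle. Since $F_i+\partial g$ is strongly monotone, $J_i$ is $(1+\gamma\mu)^{-1}$-Lipschitz.

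## 3 Algorithms and Convergence Analysis

### 3.1 Extragradient

The following method is Algorithm 2 of Medyakov et al. [2025], written with a single iteration counter.

> **Algorithm 1: SO Extragradient**
>
> **Input:** starting point $z_0$, stepsizes $\gamma_t$.
>
> Draw a uniform permutation $(\tau_1,\dots,\tau_n)$ and extend it by $\tau_{t+n}=\tau_t$.
>
> For $t=1,\dots,T$, set $i_t=\tau_t$ and compute
>
> $\qquad z_{t-1/2}=\operatorname{prox}_{\gamma_tg}\big(z_{t-1}-\gamma_tF_{i_t}(z_{t-1})\big)$,
>
> $\qquad z_t=\operatorname{prox}_{\gamma_tg}\big(z_{t-1}-\gamma_tF_{i_t}(z_{t-1/2})\big)$.
>
> **Output:** $z_T$.

The RR and independent versions differ only in the choice of $i_t$. When $F_i=\nabla f_i$, replacing the second update by $z_t=z_{t-1/2}$ gives proximal SGD. **All results of Section 3 hold for both methods.**

Under RR, the first point of an epoch is independent of the permutation used in that epoch. Under SO this fails from the second epoch on, since the iterate carries information about its future indices. The main difficulty is to bound the effect of this information.

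**Theorem 1.** *Suppose Assumptions 1–3 hold and $\gamma_t\equiv\gamma\in(0,\frac1{3L}]$. Put*

$$\lambda=\min\Big\{\kappa,\ 1+\frac{\gamma nL^2}{\mu}\Big\},\qquad N=\min\{n,\ \lambda\ln n\}.$$

*Then, for every $T$, Algorithm 1 satisfies*

$$\mathbb E\|z_T-z^*\|^2\le2(1+\gamma\mu)^{-T}\,\mathbb E\|z_0-z^*\|^2+612\,N\,\frac{\gamma\sigma_*^2}{\mu}.$$

*The starting point may depend on the permutation.*

**Corollary 1.** *Suppose Assumptions 1–3 hold, $\|z_0-z^*\|\le D$ and $\varepsilon\le D^2/2$. With piecewise constant stepsizes, Algorithm 1 reaches $\mathbb E\|z_T-z^*\|^2\le\varepsilon$ within*

$$O\left(\kappa\log\frac{D^2}{\varepsilon}+\frac{\sigma_*^2\log n}{\mu^2\varepsilon}+\frac{\kappa\sigma_*\sqrt{n\log n}}{\mu\sqrt\varepsilon}\right)\quad\text{iterations and oracle calls.}$$

**Remark 1.** The sum of the last two terms can be replaced by $\min\{n,\kappa\log n\}\,\sigma_*^2/(\mu^2\varepsilon)$. Hence the earlier factor $n^2$ improves for every condition number and every accuracy.

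Let us describe the proof, which is given in Appendix B. Viewing Extragradient as an approximate implicit step is classical [Nemirovski, 2004; Mokhtari et al., 2020]. So is comparing an incremental method with a moving reference sequence [Luo, 1991; Mishchenko et al., 2020a]. Our reference sequence is the limit cycle of the implicit method. Its distance to $z^*$ is governed by the correlation $W$ between the noise of an index and the point of the cycle at that index.

The new step is the estimate of $W$. We cut the cycle into $n$ pieces and reveal how they are glued together. The correlation gives a certain variance an initial value of at least $W^2/\sigma_*^2$. Convexity of $g$ and monotonicity show that passing from $k$ pieces to $k-1$ lowers this variance by roughly $\lambda\gamma W/k$ at most. Summing over $k$ gives $W\lesssim\lambda\gamma\sigma_*^2\log n$.

### 3.2 Lower Bound for Every Fixed Order

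The logarithm already appears in Example 1.

**Theorem 2.** *Let $n\ge2$, $S\ge1$, $T=nS$ and $\mu,\sigma_*>0$. There is an instance of Example 1, with a closed convex cone $C\subset\mathbb R^{1+n+n^2}$, that satisfies Assumptions 1–3 with $L=\mu$ and has the following property. For every permutation $\tau$, every $z_0\in C$, all stepsizes $\gamma_t\in[0,\frac1{3\mu}]$, and every convex combination $\bar z$ of the iterates $z_0,\dots,z_T$ of Algorithm 1,*

$$\|\bar z-z^*\|^2\ge c\,\min\left\{\|z_0-z^*\|^2,\ \frac{\sigma_*^2\ln(1+\min\{n,S\})}{\mu^2T}\right\},\qquad c=3\cdot10^{-6}.$$

**Remark 2.** With a simpler cone, the same bound without the logarithm holds for every sequence of indices. Thus, when each step is projected, no ordering rule retains the $1/S^2$ rates of unconstrained shuffling in the worst case.

The proof is in Appendix C. The cone has an explicit semidefinite description of polynomial size, and its boundary turns oscillation into a drift along its axis. We certify this drift by a test point that moves inside the cone. The test point is built from a matrix that behaves like the inverse square root of the Laplacian of the cycle $\tau$. This matrix has diagonal entries of order $\log\min\{n,S\}$. It stays constant under a fixed order, whereas it would jump at every reshuffle.

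### 3.3 Comparison with Random Reshuffling

For the comparison we need a baseline. It follows by adapting the swap coupling of Nagaraj et al. [2019], and we prove it in Appendix D for completeness.

**Proposition 1.** *Suppose Assumptions 1–3 hold, $0<\gamma\le\min\{\frac1{3L},\frac1{2\mu n}\}$ and $T=nS$. Under RR or independent sampling,*

$$\mathbb E\|z_T-z^*\|^2\le2(1+\gamma\mu)^{-T}\,\mathbb E\|z_0-z^*\|^2+144\,\frac{\gamma\sigma_*^2}{\mu}.$$

Fix $n,\mu,L$ and $\sigma_*,D>0$. For a deterministic stepsize schedule with values in $[0,\frac1{3L}]$, take the supremum of $\mathbb E\|z_T-z^*\|^2$ over all dimensions, all problems satisfying Assumptions 1–3, and all $z_0$ with $\|z_0-z^*\|\le D$. Let $\mathcal E(T)$ be the infimum of this quantity over schedules.

**Corollary 2.** *For $T=nS$ and all sufficiently large $S$,*

$$\mathcal E_{\rm SO}(T)=\Theta\Big(\frac{\sigma_*^2\log n}{\mu^2T}\Big),\qquad \mathcal E_{\rm RR}(T)=\Theta\Big(\frac{\sigma_*^2}{\mu^2T}\Big),\qquad \mathcal E_{\rm ind}(T)=\Theta\Big(\frac{\sigma_*^2}{\mu^2T}\Big).$$

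*The implied constants are absolute. In particular, they do not depend on $\kappa$.*

Polynomially many epochs suffice to reach this regime, apart from the usual dependence on $D$. The last term of Corollary 1 is dominated once $S\ge\kappa^2$, and Theorem 2 gives the full logarithm once $S$ exceeds a fixed positive power of $n$.

## 4 An Exactly Solvable Game

Theorem 1 has $N\le2\ln n$ when $\gamma\le\mu/(nL^2)$, but it allows a larger loss for larger steps. Example 2 shows that a larger loss does occur. A fixed order makes the noise periodic, and we choose the stepsize so that the game completes about one rotation per epoch.

**Proposition 2.** *Let $n\ge27$, $13\mu\le\beta\le n\mu$ and $F_j(z)=(\mu-\mathrm i\beta)z-\xi_j$, so that $L^2=\mu^2+\beta^2$. Let the numbers $\xi_j\in\mathbb C$ have mean zero and mean square $\sigma_*^2$. With $\gamma=2\pi/(n\beta)$, SO Extragradient satisfies*

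$$\lim_{T\to\infty}\mathbb E|z_T-z^*|^2\ge\frac{\kappa}{6000}\cdot\frac{\gamma\sigma_*^2}{\mu}.$$

This stepsize is admissible in both Theorem 1 and Proposition 1. At this stepsize, SO is therefore worse than RR by a factor $\Omega(\kappa)$, even without constraints. The bound $N\le\kappa\ln n$ is attained up to the logarithm, and for $\beta=n\mu$ the bound $N\le n$ is attained up to a constant. The computation is in Appendix E.

## 5 Conclusion

For Extragradient and SGD with a proximal step at every iteration, reusing one random permutation costs a factor $\Theta(\log n)$ in the worst case. No other fixed permutation avoids this cost.

The lower bound concerns these methods, and its instance depends on $n$ and $S$. The constants are not optimized, so the result describes growth in $n$ and does not predict the gap on a particular dataset. We have not determined the exact error when $S=n^{o(1)}$, or its exact dependence on $\kappa$ when $S<\kappa^2$.

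# Appendix

## A Basic Inequalities

If $\hat z=\operatorname{prox}_{\gamma g}(v)$, then for all $u$,

$$\langle\hat z-v,u-\hat z\rangle\ge\gamma\big(g(\hat z)-g(u)\big).\tag{Prox}$$

If $\Pi_C$ is the projection onto a closed convex cone $C$ and $p\in C$, then

$$\langle\Pi_Cv,p\rangle\ge\langle v,p\rangle,\qquad\|\Pi_Cv\|^2=\langle\Pi_Cv,v\rangle.\tag{Cone}$$

Throughout the appendix we translate so that $z^*=0$, and we set

$$\xi_i=F(0)-F_i(0),\qquad G_i(z)=F_i(z)-F_i(0),\qquad h(z)=g(z)-g(0)+\langle F(0),z\rangle.$$

Then $\sum_i\xi_i=0$ and $\sum_i\|\xi_i\|^2\le n\sigma_*^2$. By (1), $h\ge0=h(0)$. For distinct positions $s,t$ of a uniform permutation and for $m\le n$,

$$\mathbb E\langle\xi_{\tau_s},\xi_{\tau_t}\rangle=-\frac{\sum_i\|\xi_i\|^2}{n(n-1)},\qquad\mathbb E\Big\|\sum_{t=1}^m\xi_{\tau_t}\Big\|^2\le m\sigma_*^2.\tag{Sum}$$

The implicit step $y^+=J_i(y)$ takes the form

$$y^+-y=\gamma\big(\xi_i-G_i(y^+)-\nu\big),\qquad\nu\in\partial h(y^+).\tag{2}$$

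Taking the inner product with $2y^+$ gives

$$\|y^+\|^2-\|y\|^2+\|y^+-y\|^2=2\gamma\langle\xi_i-G_i(y^+)-\nu,\,y^+\rangle.\tag{3}$$

Here $\langle G_i(y^+),y^+\rangle\ge\mu\|y^+\|^2$ and $\langle\nu,y^+\rangle\ge h(y^+)\ge0$.

## B Extragradient

### B.1 Reduction to the implicit method

**Lemma 1.** *Let $\gamma\le\frac1{3L}$. Let $z^+$ be the result of one Extragradient or proximal SGD step from $z$ with index $i$, and let $u=J_i(y)$. Then*

$$(1+\gamma\mu)\|z^+-u\|^2\le\|z-y\|^2+\tfrac12\|y-u\|^2.$$

*Proof.* Put $\hat z=\operatorname{prox}_{\gamma g}(z-\gamma F_i(z))$, $a=z-\hat z$ and $b=y-u$. By (Prox) for $u$,

$$\Gamma:=\gamma\big[\langle F_i(u),\hat z-u\rangle+g(\hat z)-g(u)\big]\ge\langle b,\hat z-u\rangle.$$

Since $z-u=(z-y)+b$ and $\hat z-u=(z-y)-(a-b)$, expanding the squares gives

$$\|z-u\|^2-\|a\|^2-2\Gamma\le\|z-y\|^2-\|a-b\|^2.\tag{4}$$

For Extragradient, add (Prox) for $z^+$ tested at $u$ and (Prox) for $\hat z$ tested at $z^+$:

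$$\begin{aligned}\|z^+-u\|^2\le{}&\|z-u\|^2-\|a\|^2-\|z^+-\hat z\|^2+2\gamma\langle F_i(\hat z)-F_i(z),\hat z-z^+\rangle\\&-2\gamma\big[\langle F_i(\hat z),\hat z-u\rangle+g(\hat z)-g(u)\big].\end{aligned}$$

The third and fourth terms sum to at most $\gamma^2L^2\|a\|^2\le\frac19\|a\|^2$. Strong monotonicity and (4) give

$$\|z^+-u\|^2\le\|z-y\|^2-\|a-b\|^2+\tfrac19\|a\|^2-2\gamma\mu\|\hat z-u\|^2.$$

Now use $\|a\|^2\le2\|a-b\|^2+2\|b\|^2$ and $2\|\hat z-u\|^2\ge\|z-y\|^2-2\|a-b\|^2$. Since $\frac29+2\gamma\mu\le1$, we obtain $\|z^+-u\|^2\le(1-\gamma\mu)\|z-y\|^2+\frac29\|b\|^2$. Multiplying by $1+\gamma\mu\le\frac43$ proves the claim.

For proximal SGD we have $z^+=\hat z$. Smoothness and strong convexity of $f_i$ give

$$\langle F_i(z),\hat z-u\rangle\ge f_i(\hat z)-f_i(u)-\tfrac L2\|a\|^2\ge\langle F_i(u),\hat z-u\rangle+\tfrac\mu2\|\hat z-u\|^2-\tfrac L2\|a\|^2.$$

Combining this with (Prox) for $\hat z$ tested at $u$, and then with (4), we get

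$$(1+\gamma\mu)\|\hat z-u\|^2\le\|z-y\|^2-\|a-b\|^2+\tfrac13\|a\|^2.$$

Finally, $\|a\|^2\le3\|a-b\|^2+\frac32\|b\|^2$. ∎

### B.2 An inequality for random cyclic orders

Consider a uniformly random cyclic order of $\{1,\dots,n\}$. Let $X_1,\dots,X_n$ be arbitrary vector-valued functions of this order. Independently, let $a_1,\dots,a_n$ be a uniformly random enumeration of the indices.

For $2\le k\le n$, cut the cycle immediately after each of $a_1,\dots,a_k$. This produces $k$ arcs, where arc $j$ is the ordered list that ends with $a_j$. Let $\mathcal G_k$ be the $\sigma$-field generated by the enumeration and these $k$ lists. Let $j^+$ be the number of the arc that follows arc $j$. We use three facts.

- Given $\mathcal G_k$, all $(k-1)!$ cyclic arrangements of the arcs are equally likely.
- $\mathcal G_{k-1}$ is generated by $\mathcal G_k$ and $k^+$.
- $\mathcal G_n$ is independent of the cyclic order, and $\mathcal G_2$ determines it.

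At level $k$, define $U_j=\mathbb E[X_{a_j}\mid\mathcal G_k]$, $\bar U=\frac1k\sum_{j\le k}U_j$ and $\widetilde U_j=U_j-\bar U$. Set $V_1=0$ and

$$V_k=\mathbb E\sum_{j\le k}\|\widetilde U_j\|^2,\qquad B_k=\mathbb E\sum_{j\le k}\langle X_{a_j}-X_{a_{j^+}},U_j\rangle.$$

**Lemma 2.** *For $2\le k\le n$, we have $V_k\le V_{k-1}+\frac2kB_k$.*

*Proof.* For $k=2$ we have $B_2=\mathbb E\|X_{a_1}-X_{a_2}\|^2=2V_2$, which gives the claim.

Let $M_k=\mathbb E[X_{a_1}-X_{a_2}\mid\mathcal G_k]$. This is a martingale as $k$ decreases. The arc numbers are exchangeable, so $\mathbb E\|M_k\|^2=2V_k/(k-1)$. Hence, for $k\ge3$,

$$\mathbb E\|M_{k-1}-M_k\|^2=\frac{2V_{k-1}}{k-2}-\frac{2V_k}{k-1}.\tag{5}$$

We test this increment against

$$Y=\big(\mathbf 1\{k^+=1\}-\mathbf 1\{k^+=2\}\big)\,\widetilde U_k,$$

where all arc notation refers to level $k$. The vector $Y$ is $\mathcal G_{k-1}$-measurable, and

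$$\mathbb E[Y\mid\mathcal G_k]=0,\qquad\mathbb E\|Y\|^2=\frac{2V_k}{k(k-1)}.$$

By exchangeability we may average over all ordered triples of distinct arcs in place of $(k,1,2)$. This gives

$$\begin{aligned}\mathbb E\langle M_{k-1}-M_k,Y\rangle&=2\,\mathbb E\big[\mathbf 1\{k^+=1\}\langle X_{a_1}-X_{a_2},\widetilde U_k\rangle\big]\\&=\frac{2}{k(k-1)(k-2)}\,\mathbb E\sum_{j\le k}\Big\langle\sum_{l\le k,\ l\ne j,j^+}(X_{a_{j^+}}-X_{a_l}),\ \widetilde U_j\Big\rangle.\end{aligned}$$

The inner sum equals $kX_{a_j}-(k-1)(X_{a_j}-X_{a_{j^+}})-\sum_{l\le k}X_{a_l}$. Since $\sum_j\widetilde U_j=0$ and $\sum_j(X_{a_j}-X_{a_{j^+}})=0$, the last expectation equals $kV_k-(k-1)B_k$.

Apply $\|x\|^2\ge2\langle x,Y\rangle-\|Y\|^2$ to $x=M_{k-1}-M_k$ in (5), and multiply by $(k-2)/2$:

$$V_{k-1}\ge\Big(\frac{k-2}{k-1}+\frac2{k-1}-\frac{k-2}{k(k-1)}\Big)V_k-\frac2kB_k.$$

The coefficient of $V_k$ equals $1+\frac2{k(k-1)}\ge1$. ∎

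### B.3 The limit cycle

The permutation $\tau$ defines a uniformly random cyclic order. Let $i^-$ be the predecessor of $i$ in this order. The maps $J_i$ are contractions, so there is a unique family of points with $X_i=J_i(X_{i^-})$ for all $i$. It depends only on the cyclic order. Let $\nu_i\in\partial h(X_i)$ be the corresponding vectors in (2).

Put $y_t=X_{\tau_t}$. A rotation of $\tau$ is again uniform and has the same cyclic order, so the sequence $(\tau_t,y_t)$ is stationary. Define

$$W=\frac1n\mathbb E\sum_i\langle\xi_i,X_i\rangle,\qquad W_G=\frac1n\mathbb E\sum_i\langle G_i(X_i),X_i\rangle,\qquad W_h=\frac1n\mathbb E\sum_i\langle\nu_i,X_i\rangle,$$

together with $R^2=\mathbb E\|y_t\|^2$ and $\delta^2=\mathbb E\|y_t-y_{t-1}\|^2$. Summing (3) around the cycle gives

$$W=\frac{\delta^2}{2\gamma}+W_G+W_h,\qquad W_G\ge\mu R^2,\qquad W_h\ge\frac1n\mathbb E\sum_ih(X_i)\ge0.\tag{6}$$

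**Lemma 3.** *With $N$ as in Theorem 1, $W\le34N\gamma\sigma_*^2$.*

*Proof.* Let $\Sigma_m=\sum_{t=1}^m\xi_{\tau_t}$, so that $\Sigma_n=0$. Summation by parts, (Sum) and (6) give

$$W=-\frac1n\sum_{t=1}^{n-1}\mathbb E\langle\Sigma_t,y_{t+1}-y_t\rangle\le\sqrt n\,\sigma_*\delta\le\sigma_*\sqrt{2\gamma nW}.$$

Thus $W\le2n\gamma\sigma_*^2$. It remains to prove $W\le34\lambda\gamma\sigma_*^2\ln n$, and for this we may assume $W>\gamma\sigma_*^2$.

*Step 1: the width of the cycle.* Let

$$\bar X=\frac1n\sum_iX_i,\qquad\rho^2=\mathbb E\|y_0-\bar X\|^2,\qquad\omega^2=\max_m\mathbb E\|y_m-y_0\|^2.$$

Then $\rho\le R$ and $\rho^2=\frac1{2n}\sum_{m=0}^{n-1}\mathbb E\|y_m-y_0\|^2\le\omega^2/2$. By stationarity and periodicity, the maximum is attained at some $0\le m\le n/2$. For this $m$, equation (2) and convexity of $h$ give

$$\begin{aligned}\|y_m-y_0\|^2&\le2\sum_{t=1}^m\langle y_t-y_{t-1},y_t-y_0\rangle\\&\le2\gamma\sum_{t=1}^m\big[\langle\xi_{\tau_t}-G_{\tau_t}(y_t),y_t-y_0\rangle+h(y_0)-h(y_t)\big].\end{aligned}$$

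The terms with $h$ cancel in expectation. Given the cyclic order, each $\tau_t$ is uniform. Hence $\mathbb E\langle\Sigma_m,\bar X\rangle=0$, and so $|\mathbb E\langle\Sigma_m,y_0\rangle|\le\sqrt m\,\sigma_*\rho$. Therefore

$$\omega^2\le2\gamma\big(mW+\sqrt m\,\sigma_*\rho+mLR\omega\big)\le\gamma nW+(\gamma\sqrt n\,\sigma_*+\gamma nLR)\,\omega.$$

Since $\gamma\sigma_*^2<W$, this yields $\omega\le2\sqrt{\gamma nW}+\gamma nLR$. Put $\theta=\gamma nL^2/\mu$. From $R^2\le W/\mu$ we get $LR\omega\le(2\sqrt\theta+\theta)W\le2(1+\theta)W$. We also have $LR\rho\le LR^2\le\kappa W$. Together these bounds give

$$LR\rho\le\sqrt2\,\lambda W.\tag{7}$$

*Step 2: the cost of one gluing.* Apply the construction of Section B.2 to the limit cycle, and fix $k$. For an index $i$ in arc $j^+$, put $P_i=U_j$. Summing (2) along each arc gives

$$B_k=\gamma\,\mathbb E\sum_i\langle\nu_i+G_i(X_i)-\xi_i,\ P_i\rangle.\tag{8}$$

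Given $\mathcal G_k$, the arc preceding the arc of $i$ is uniform among the other $k-1$ arcs. For nonnegative convex $\phi$, Jensen's inequality therefore gives

$$\mathbb E\sum_i\phi(P_i)\le\frac n{k-1}\mathbb E\sum_{j\le k}\phi(U_j)\le\frac n{k-1}\mathbb E\sum_{j\le k}\phi(X_{a_j})=\frac k{k-1}\mathbb E\sum_i\phi(X_i).\tag{9}$$

Note that $k/(k-1)\le2$. Let $\hat X=\mathbb E[\bar X\mid\mathcal G_k]$. Applying (9) to the family $X_i-\bar X$ gives $\mathbb E\sum_i\|P_i-\hat X\|^2\le2n\rho^2$. We now bound the three parts of (8).

*The regularizer.* By the subgradient inequality, (9) with $\phi=h$, and (6),

$$\mathbb E\sum_i\langle\nu_i,P_i\rangle\le nW_h+\mathbb E\sum_i\big(h(P_i)-h(X_i)\big)\le2nW_h.$$

*The operators.* Decompose

$$P_i=X_i+(\bar X-X_i)+(P_i-\hat X)+(\hat X-\bar X).$$

In $\mathbb E\sum_i\langle G_i(X_i),P_i\rangle$, the first three summands contribute at most $nW_G$, $nLR\rho$ and $\sqrt2\,nLR\rho$, respectively.

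In the fourth we replace $G_i(X_i)$ by $G_i(\bar X)$. This costs at most $nLR\rho$, because $\mathbb E\|\hat X-\bar X\|^2\le R^2$. Let $G=\frac1n\sum_iG_i$. Since $G(\hat X)$ is $\mathcal G_k$-measurable and $G$ is monotone, the remaining term is

$$n\,\mathbb E\langle G(\bar X),\hat X-\bar X\rangle=n\,\mathbb E\langle G(\bar X)-G(\hat X),\hat X-\bar X\rangle\le0.$$

By (7), the total is at most $nW_G+(2+\sqrt2)nLR\rho\le nW_G+5\lambda nW$.

*The noise.* For $i$ in arc $j$ we have $\mathbb E[P_i\mid\mathcal G_k]=\bar U-\widetilde U_j/(k-1)$. Let $\zeta_j$ be the sum of the $\xi_i$ over arc $j$. By symmetry, all pairs of distinct indices share an arc with the same probability $p$. Hence $\mathbb E\sum_j\|\zeta_j\|^2=(1-p)\sum_i\|\xi_i\|^2\le n\sigma_*^2$, and

$$-\mathbb E\sum_i\langle\xi_i,P_i\rangle=\frac1{k-1}\mathbb E\sum_j\langle\zeta_j,\widetilde U_j\rangle\le\frac{\sigma_*\sqrt{nV_k}}{k-1}.$$

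Substituting the three bounds into (8), and using $\lambda\ge1$, we obtain

$$B_k\le7\lambda\gamma nW+\frac{\gamma\sigma_*\sqrt{nV_k}}{k-1}.$$

*Step 3: the harmonic sum.* Let $V=\max_kV_k$. We sum Lemma 2, using $\sum_{k=2}^n\frac1k\le\ln n$ and $\sum_{k\ge2}\frac1{k(k-1)}=1$:

$$V\le14\lambda\gamma nW\ln n+2\gamma\sigma_*\sqrt{nV}.$$

The last term is at most $V/2+2\gamma^2\sigma_*^2n$. Since $\gamma\sigma_*^2<W$ and $4\le6\ln2$, it follows that $V\le34\lambda\gamma nW\ln n$.

At level $n$ we have $V_n=\sum_i\|\mathbb EX_i-\mathbb E\bar X\|^2$. Consequently,

$$nW=\sum_i\langle\xi_i,\mathbb EX_i-\mathbb E\bar X\rangle\le\sigma_*\sqrt{nV}.$$

Thus $W^2\le34\lambda\gamma\sigma_*^2W\ln n$, as required. ∎

### B.4 Convergence estimates

**Proof of Theorem 1.** Let $e_t=\mathbb E\|z_t-y_t\|^2$. Lemma 1 holds for each realization of $\tau$. Together with (6), it gives $(1+\gamma\mu)e_t\le e_{t-1}+\gamma W$, and hence

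$$e_T\le(1+\gamma\mu)^{-T}e_0+W/\mu.$$

Since $R^2\le W/\mu$, Minkowski's inequality at times $0$ and $T$ yields

$$\big(\mathbb E\|z_T\|^2\big)^{1/2}\le(1+\gamma\mu)^{-T/2}\big(\mathbb E\|z_0\|^2\big)^{1/2}+3\sqrt{W/\mu}.$$

Squaring and applying Lemma 3 proves the theorem, with constant $2\cdot9\cdot34=612$. ∎

**Proof of Corollary 1 and Remark 1.** Put $\varepsilon_j=2^{-j}D^2$. In stage $j\ge1$, take the largest $\gamma\le\frac1{3L}$ for which the noise term of Theorem 1 is at most $\varepsilon_j/2$, and run $\lceil3/(\gamma\mu)\rceil$ iterations.

Each stage follows a rotation of $\tau$, which is a uniform permutation, so Theorem 1 applies to it. Because $(1+\gamma\mu)^{3/(\gamma\mu)}\ge8$, the stage reduces the error bound from $\varepsilon_{j-1}$ to $\varepsilon_j$. The inequality $N\le(1+\gamma nL^2/\mu)\ln n$ gives

$$\frac1{\gamma\mu}=O\left(\kappa+\frac{\sigma_*^2\ln n}{\mu^2\varepsilon_j}+\frac{\kappa\sigma_*\sqrt{n\ln n}}{\mu\sqrt{\varepsilon_j}}\right).$$

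Summing over $j\le\lceil\log_2(D^2/\varepsilon)\rceil$ proves the corollary. Using $N\le\min\{n,\kappa\ln n\}$ instead proves the remark. ∎

## C Lower Bound for Every Fixed Order

### C.1 From a test path to a lower bound

Let $K$ be a compact convex subset of a Euclidean space, and let $w>0$. Let $b_1,\dots,b_n$ be vectors of norm at most one with $\sum_ib_i=0$. Assume that

$$\|q\|^2\le10wT,\qquad\langle b_i,q\rangle\le w\qquad\text{for all }q\in K\text{ and all }i.\tag{10}$$

With $\eta=(44wT)^{-1/2}$, define an instance of Example 1 by

$$C=\{u\,(1,\eta q):u\ge0,\ q\in K\},\qquad\xi_i=(0,\sigma_*b_i).$$

The set $C$ is a closed convex cone. Assumptions 1–3 hold with $L=\mu$, and $z^*=0$.

**Lemma 4.** *Fix indices $i_1,\dots,i_T$. Suppose there are $q_1,\dots,q_{T+1}\in K$ such that*

$$\langle b_{i_t},q_t\rangle=w,\qquad\langle q_t-q_{t+1},q\rangle\le11w\qquad\text{for all }q\in K,\ t\le T.\tag{11}$$

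*Then, for either method with $z_0\in C$ and $\gamma_t\in[0,\frac1{3\mu}]$, every convex combination $\bar z$ of $z_0,\dots,z_T$ satisfies*

$$\|\bar z\|^2\ge\min\Big\{\frac{\|z_0\|^2}{81},\ \frac{\sigma_*^2w}{14256\,\mu^2T}\Big\}.$$

*Proof.* Put $p_t=(1,\eta q_t)\in C$ and $\beta=\eta\sigma_*w$. On $K$ we have $\|\eta q\|^2\le\frac12$. Hence every $z\in C$ with first coordinate $u$ satisfies

$$\tfrac12u\le\langle z,p_t\rangle\le\|z\|\,\|p_t\|\le\tfrac32u,\qquad\langle z,\xi_i\rangle\le\beta\|z\|.\tag{12}$$

By (11), it also satisfies

$$\langle z,p_t-p_{t+1}\rangle\le11w\eta^2u=\frac u{4T}\le\frac{\langle z,p_t\rangle}{2T}.\tag{13}$$

Let $\Phi_t=\langle z_t,p_{t+1}\rangle$. Both methods have the form

$$z_t=\Pi_C\big(z_{t-1}-\gamma_t\mu z'+\gamma_t\xi_{i_t}\big),\qquad z'\in\{z_{t-1},z_{t-1/2}\}.$$

By (Cone) and (12),

$$\|z_{t-1/2}\|^2=\langle z_{t-1/2},(1-\gamma_t\mu)z_{t-1}+\gamma_t\xi_{i_t}\rangle\le\|z_{t-1/2}\|\,\big(\|z_{t-1}\|+\gamma_t\beta\big).$$

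So in both cases $\|z'\|\le\|z_{t-1}\|+\gamma_t\beta$, and (12) gives $\langle z',p_t\rangle\le3\Phi_{t-1}+\frac32\gamma_t\beta$. Now use (Cone), the identity $\langle\xi_{i_t},p_t\rangle=\beta$ and the bound $3\gamma_t\mu\le1$:

$$\langle z_t,p_t\rangle\ge(1-3\gamma_t\mu)\Phi_{t-1}+\tfrac12\gamma_t\beta\ge\min\Big\{\Phi_{t-1},\frac\beta{6\mu}\Big\}.$$

By (13), $\Phi_t\ge(1-\frac1{2T})\min\{\Phi_{t-1},\frac\beta{6\mu}\}$. Since $(1-\frac1{2T})^T\ge\frac12$, it follows that $\Phi_t\ge\frac12\min\{\Phi_0,\frac\beta{6\mu}\}$ for all $t\le T$.

By (12), $\Phi_0\ge\|z_0\|/3$, and the first coordinate of $z_t$ is at least

$$\tfrac23\Phi_t\ge\min\Big\{\frac{\|z_0\|}9,\ \frac\beta{18\mu}\Big\}.$$

This bound passes to convex combinations. Finally, $\beta^2=\sigma_*^2w/(44T)$. ∎

**Proof of Remark 2.** Take $b_i=e_i-\mathbf 1/n\in\mathbb R^n$, $K=\operatorname{conv}\{b_1,\dots,b_n\}$ and $w=1-\frac1n\ge\frac12$. We have $\langle b_i,b_j\rangle=\mathbf 1\{i=j\}-\frac1n$, which gives (10). For any index sequence, (11) holds with $q_t=b_{i_t}$ and $q_{T+1}=q_T$. Lemma 4 completes the proof. ∎

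### C.2 A test path with logarithmic correlation

**Proof of Theorem 2.** Let $m=\min\{n,S\}$. We construct one set $K$ that admits a test path for every permutation, with $w$ at least of order $\ln(1+m)$.

*Step 1: a circulant matrix.* Let $Q_0$ be the $n\times n$ circulant matrix whose Fourier eigenvalues are

$$\alpha_0=0,\qquad\alpha_k=\frac1{2\pi}\Big(\frac{\min\{k,n-k\}}n+\frac1m\Big)^{-1}\quad(1\le k<n).$$

It is real, symmetric and positive semidefinite, and $Q_0\mathbf 1=0$. All its diagonal entries equal $w:=\frac1n\sum_k\alpha_k$. Since $\alpha_k\ge\frac1{3\pi}$ for $k\ne0$, we have $w\ge\frac1{6\pi}\ge\frac1{19}$. Moreover,

$$2\pi w\ge\sum_{k=1}^{n-1}\frac1{k+n/m}\ge\ln\frac{n+n/m}{1+n/m}\ge\ln\frac{m+1}2.$$

These two bounds, together with $\alpha_k\le m/(2\pi)$, give

$$w\ge\frac{\ln(1+m)}{20},\qquad\|Q_0\|_F^2\le\frac{mnw}{2\pi}.\tag{14}$$

*Step 2: the set $K$.* We work in $\mathbb R^n\times\mathbb R^{n\times n}$, with the Frobenius inner product on matrices. Let $K$ consist of all points $q=\big(x,\frac12(M+\Psi)\big)$, with $M$ and $\Psi$ symmetric, such that

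$$\begin{pmatrix}w&x^\top\\x&M\end{pmatrix}\succeq0,\qquad M_{ii}=w\ \text{ for all }i,\qquad\mathbf 1^\top x=0,\qquad-I\preceq\Psi\preceq I,\qquad\|q\|^2\le10wT.$$

This set is compact and convex. Put $b_i=(e_i-\mathbf 1/n,\,0)$. The $2\times2$ principal minors give $\langle b_i,q\rangle=x_i\le w$, so (10) holds. The resulting problem does not involve any permutation.

*Step 3: the path.* Fix any permutation $\tau$, and define $Q$ by $Q_{\tau_s\tau_t}=(Q_0)_{st}$. Set

$$x_t=Qe_{\tau_t},\qquad v_t=x_t-x_{t+1},\qquad A=\sum_{t=0}^{n-1}v_tv_t^\top.$$

Up to relabeling, $A=Q_0\Lambda Q_0$, where $\Lambda=\sum_{t\in\mathbb Z_n}(e_t-e_{t+1})(e_t-e_{t+1})^\top$ is the Laplacian of the cycle. The eigenvalues of $A$ are therefore $4\alpha_k^2\sin^2(\pi k/n)\le1$. Hence

$$0\preceq A\preceq I,\qquad\|v_t\|^2=\tfrac1n\operatorname{tr}A\le1,\tag{15}$$

where the equality holds by cyclic symmetry. Define

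$$\Psi_t=\sum_{s=0}^{t-1}v_sv_s^\top-\frac tnA,\qquad q_t=\Big(x_t,\ \tfrac12(Q+\Psi_t)\Big).$$

Both sequences are $n$-periodic.

We check that $q_t\in K$, with $M=Q$. For $0\le t\le n$, the matrix $\Psi_t$ is a difference of two matrices lying between $0$ and $I$. Thus $-I\preceq\Psi_t\preceq I$. The block matrix in the definition of $K$ equals $[e_{\tau_t}\ I]^\top Q\,[e_{\tau_t}\ I]\succeq0$. Also $Q_{ii}=w$ and $\mathbf 1^\top x_t=0$. Finally, by (14) and $w\ge\frac1{19}$,

$$\|q_t\|^2\le\frac{\|Q\|_F^2}n+\frac{\|Q\|_F^2+n}2\le\frac{mnw}{2\pi}+\frac{19}2nw\le10wT.$$

*Step 4: verification of (11).* We have $\langle b_{\tau_t},q_t\rangle=Q_{\tau_t\tau_t}=w$. For any $q=\big(x,\frac12(M+\Psi)\big)\in K$,

$$\langle q_t-q_{t+1},q\rangle=\Big[\langle v_t,x\rangle-\tfrac14v_t^\top Mv_t\Big]+\frac{\langle A,M\rangle}{4n}-\frac14\Big\langle v_tv_t^\top-\frac An,\ \Psi\Big\rangle.$$

Testing the block matrix on the vector $(1,-v_t/2)$ shows that the bracket is at most $w$. By (15) and $M\succeq0$, the second term is at most $\operatorname{tr}M/(4n)=w/4$. By (15) and $-I\preceq\Psi\preceq I$, the third term has absolute value at most $\frac12\le\frac{19}2w$. The total is at most $11w$.

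Lemma 4 and (14) now prove the theorem, because $(14256\cdot20)^{-1}\ge3\cdot10^{-6}$. ∎

## D Comparison with Random Reshuffling

**Proof of Proposition 1.** Let $y_0=0$, $y_t=J_{i_t}(y_{t-1})$ and $\delta_t=(\mathbb E\|y_t-y_{t-1}\|^2)^{1/2}$. Let $\bar\delta_t$ be the average of $\delta_s$ over the epoch containing $t$. We claim that

$$\mathbb E\langle\xi_{i_t},y_t\rangle\le2\sigma_*(\delta_t+\bar\delta_t).\tag{16}$$

For independent sampling this follows from $\mathbb E\langle\xi_{i_t},y_{t-1}\rangle=0$.

For RR, take $s$ in the same epoch as $t$, and let $y'$ be the run with $i_s$ and $i_t$ exchanged. It has the same law as $y$. The distance between the two runs can grow only at steps $s$ and $t$, and there by at most the sum of the two step lengths. Hence $(\mathbb E\|y_t-y_t'\|^2)^{1/2}\le2\delta_t+2\delta_s$, and

$$\mathbb E\langle\xi_{i_t}-\xi_{i_s},y_t\rangle=\tfrac12\mathbb E\langle\xi_{i_t}-\xi_{i_s},y_t-y_t'\rangle\le2\sigma_*(\delta_t+\delta_s).$$

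Averaging over $s$ gives (16).

Put $H_t=\mathbb E\|y_t\|^2+\mathbb E\|z_t-y_t\|^2$. By (3), Lemma 1 and (16),

$$(1+\gamma\mu)H_t\le H_{t-1}-\tfrac12\delta_t^2+4\gamma\sigma_*(\delta_t+\bar\delta_t).$$

Multiply by $(1+\gamma\mu)^{t-1}$ and sum over $t\le T$. Within an epoch these weights differ by a factor of at most $e^{1/2}<2$. So the weighted sum of the $\bar\delta_t$ is at most twice that of the $\delta_t$. Since $12\gamma\sigma_*\delta_t-\frac12\delta_t^2\le72\gamma^2\sigma_*^2$, we obtain

$$H_T\le(1+\gamma\mu)^{-T}H_0+72\gamma\sigma_*^2/\mu.$$

It remains to note that $\mathbb E\|z_T\|^2\le2H_T$. ∎

**Proof of Corollary 2.** The lower bounds follow from Theorem 2 and Remark 2, with $z_0\in C$ of norm $D$.

For the SO upper bound, apply Corollary 1 with $\varepsilon=c_1\sigma_*^2\ln n/(\mu^2T)$, where $c_1$ is a large absolute constant. The middle term contributes at most $T/2$ iterations, and the other two contribute $o(T)$. The remaining iterations use stepsize zero and leave the iterate unchanged.

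For RR and independent sampling, apply the same halving scheme to Proposition 1, rounding each stage up to whole epochs. It needs $O\big((n+\kappa)\log(D^2/\varepsilon)+\sigma_*^2/(\mu^2\varepsilon)\big)$ iterations. Take $\varepsilon=c_1\sigma_*^2/(\mu^2T)$ and conclude in the same way. ∎

## E An Exactly Solvable Game

**Proof of Proposition 2.** We have $\gamma L\le2\sqrt2\,\pi/n\le9/n\le\frac13$. With $a=\gamma(\mu-\mathrm i\beta)$ and $b=1-a+a^2$, the iteration reads

$$z_t=bz_{t-1}+\gamma(1-a)\xi_{\tau_t}.$$

Lemma 1, applied without noise and with $y=0$, shows that $|b|<1$. So $z_t$ approaches the unique $n$-periodic solution $\zeta_t$ of this recursion, which is stationary.

Let $\hat\zeta=\frac1n\sum_{t=1}^n\zeta_te^{-2\pi\mathrm it/n}$, and define $\hat\xi$ from $\xi_{\tau_t}$ in the same way. Since $2\pi/n=\gamma\beta$, the recursion gives

$$|e^{\mathrm i\gamma\beta}-b|\,|\hat\zeta|=\gamma\,|1-a|\,|\hat\xi|.$$

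For distinct positions, $\mathbb E\,\xi_{\tau_s}\overline{\xi_{\tau_t}}=-\sigma_*^2/(n-1)$, and therefore $\mathbb E|\hat\xi|^2=\sigma_*^2/(n-1)$. Moreover $|1-a|\ge\frac23$, and $\beta\le n\mu$ gives

$$|e^{\mathrm i\gamma\beta}-b|\le\tfrac12\gamma^2\beta^2+\gamma\mu+|a|^2\le\gamma\mu+\tfrac52\gamma^2\beta^2\le(1+5\pi)\gamma\mu\le17\gamma\mu.$$

By stationarity and the Cauchy–Schwarz inequality,

$$\mathbb E|\zeta_t|^2\ge\mathbb E|\hat\zeta|^2\ge\frac{\sigma_*^2}{651\,n\mu^2}.$$

Finally, $\kappa\gamma\sigma_*^2/\mu=\gamma L\sigma_*^2/\mu^2\le9\sigma_*^2/(n\mu^2)$, and $651\cdot9\le6000$. ∎
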